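\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Cop}{\mathsf C}
\newcommand{\Ch}{\widehat{\mathsf C}_T}
\newcommand{\Co}{\mathsf C^\circ_T}
\newcommand{\TV}{d_{\rm TV}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Ranked Forecast Archives:\\ From Dated Transforms to Independent Samples in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dependence can be estimated from the probability integral transforms of
previously issued marginal forecasts. These dated transforms are neither
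independent nor identically distributed. We prove that their empirical
copula nevertheless has the same law as that of an iid sample, up to a
vanishing total variation distance. Every estimator, test, bootstrap, and
selection rule based on it therefore keeps its iid distribution theory. No
condition is placed on the procedure, and the marginal stage needs no
correction. The forecaster's cumulative squared error may grow at any rate
below $\sqrt T$, provided that it is not concentrated at the last dates and
that its feedback from past outcomes is regular. This threshold is sharp for
every innovation density in our class, and neither of the two feedback
conditions can be omitted. For recursive least squares in a VAR, the
equivalence is uniform over all nonexplosive roots and allows a misspecified
marginal shape. It also covers smooth recursive filters and regressions with
$o(\sqrt T)$ predictors. Ranking thus removes the harmonic variance term
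recently attributed to retaining dated transforms.
\par\medskip
\noindent\textbf{Keywords}: Empirical copula, Recursive estimation, Total variation, Noise stability, Unit roots, Vine selection.
\par\medskip
\noindent\textbf{JEL Classification}: C14, C32, C53.
\end{abstract}

\section{Introduction}\label{sec:intro}

A forecaster who has issued marginal density forecasts for many years holds a
record of where each outcome fell within its forecast distribution. This
archive of probability integral transforms (PITs) is the basis of forecast
evaluation (Dawid, 1984; Diebold, Gunther, and Tay, 1998). It is also the
natural input for learning how surprises move together. The forecaster would
like to select a vine, fit its pairs, test its fit, and measure its tail
dependence. The tools for these tasks were developed for iid samples. The
archive is not such a sample, because each entry carries the error of a
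marginal model estimated from earlier outcomes.

Ng and Tao (2026) work out the consequences for one estimator. In a stable
VAR with normal margins and a fixed, correctly specified vine, they show that
the dated fits contribute harmonically weighted innovation moments to the
sequential likelihood estimator. Its limiting covariance exceeds that of a
terminal refit. The correction depends on the marginal estimator and on the
copula score. Their theory leaves out selection, independence at a parameter
boundary, non-normal margins, and roots near unity. On this approach, each
new combination of forecaster and dependence procedure calls for a new
expansion.

We show that one theorem can replace these expansions. Rank each column of
the archive and discard the dates. What remains is the empirical copula, and
its law merges in total variation with that of the empirical copula of the
true innovations. No test based on it can tell the two apart. The conclusion
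applies to any function of the empirical copula, including discrete
selections, statistics of a few extreme points, and estimators with
nonstandard or unknown limits. It also holds jointly with the terminal
marginal estimates and forecast state of a stable VAR. The user needs no
knowledge of how the forecasts were produced, and nothing is randomized.

The main requirement is that the cumulative squared error of the issued
margins be $o(\sqrt T)$. This threshold is sharp. Two further conditions
restrict how the accumulated error responds to past outcomes. Without either
of them, a forecaster with bounded cumulative squared error can leave a
detectable pattern in the ranks. We verify all the conditions for recursive
least squares in a VAR, uniformly over stationary, nearly integrated,
cointegrated, and higher-order integrated specifications. We also verify them
for smooth recursive filters and for regressions with $o(\sqrt T)$
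predictors.

The difficulty is that the cumulative squared error diverges, so contiguity
is unavailable, while an arbitrary statistic has no expansion. The central
step is an exchange between dates. We introduce the forecast errors one at a
time and spread the opposite error evenly over all later dates. A symmetric
statistic cannot see this exchange to first order. The procedure converts
the dated errors into one distortion common to all dates, which leaves ranks
unchanged. That common distortion depends on the whole sample, so it has to
be guessed in advance. We show that the exchange remains invisible on the
event that the guess is right, provided that this event is insensitive to
small perturbations of the innovations.

The closest results establish oracle behavior for particular statistics of
fitted residuals. Chen and Fan (2006) treat the rank pseudo-likelihood
estimator, with extensions by Chen, Huang, and Yi (2021) and Omelka,
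Hudecov\'a, and Neumeyer (2021). R\'emillard (2017), Portier and Segers
(2018), Nasri and R\'emillard (2019), and Neumeyer, Omelka, and Hudecov\'a
(2019) obtain the iid weak limit of the empirical copula process. Chen, Xiao,
and Wang (2022) find a related invariance after filtering nonstationarity.
These results control a given estimator, or functionals continuous at the
$T^{-1/2}$ scale. Ours controls all functions of the empirical copula. It
concerns dated residuals, whereas those papers use full-sample fits. Exactly
independent residuals are classical in Gaussian regression with a fixed
design (Brown, Durbin, and Evans, 1975) and can be produced by randomization
in known parametric families (Durbin, 1961).

Several ideas in the proof have precedents. Han and Niles-Weed (2024) show
that a shuffled sample of independent, nonidentical observations is close to
an iid sample, using the cancellation of first-order terms. Their
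distributions are fixed in advance, whereas ours are chosen by a forecaster
who sees the data. Concealing one observation among exchangeable ones is a
device of shuffled privacy (Feldman, McMillan, and Talwar, 2021). The link
between noise stability and low-degree approximation is due to Benjamini,
Kalai, and Schramm (1999). The harmonic expansion of Ng and Tao (2026)
suggested placing the feedback conditions on the accumulated error.

Section~\ref{sec:model} defines the archive and states the conditions.
Section~\ref{sec:theory} gives the equivalence, its limits, and its
applications. The appendices contain the proofs.

\section{Model and Archive}\label{sec:model}

We describe a forecaster only through the distortion that its errors induce
in the innovations. All objects may depend on $T$, except the dimension
$n\ge2$ and the space $\mathbb B$ below.

\subsection{Issued margins and their distortions}

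Let $Z_1,\ldots,Z_T$ be iid vectors in $\R^n$ with density $f$, margins
$F_i$, and copula $\Cop$. They are independent of a $\sigma$-field $\F_0$
that contains a training sample and any exogenous inputs. Put
$\F_t=\F_0\vee\sigma(Z_1,\ldots,Z_t)$. The outcome $y_{it}$ has conditional
distribution function $F^0_{it}$ given $\F_{t-1}$, and
$F^0_{it}(y_{it})=F_i(Z_{it})$. The conditional copula is therefore constant,
while the marginal dynamics are unrestricted.

The forecaster issues an $\F_{t-1}$-measurable margin $\widehat F_{it}$ and
stores $\widehat U_{it}=\widehat F_{it}(y_{it})$. All distribution functions
are continuous and strictly increasing. For any fixed distribution functions
$H_i$, the scores $X_{it}=H_i^{-1}(\widehat U_{it})$ satisfy
\begin{equation}\label{eq:distortion}
 Z_{it}=X_{it}+\psi_{it}(X_{it}),\qquad
 \mathrm{id}+\psi_{it}=F_i^{-1}\circ F^0_{it}\circ\widehat F_{it}^{-1}\circ H_i .
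\end{equation}
We call $\psi_t=(\psi_{it})_{i\le n}$ the \emph{distortion}. It is
predictable. We assume that it takes values in a separable Banach space
$\mathbb B$ of coordinatewise $C^1$ maps, with norm
\[
 \|\psi\|=\max_{i\le n}\Bigl\{|\psi_i(0)|+\sup_x|\psi_i'(x)|\Bigr\}.
\]
Neither $F_i$ nor $H_i$ needs to be known. In a location-scale model, take
$F_i$ to be the true shape and $H_i$ the forecaster's working shape. Then
$\psi_t$ is affine and records only the location and scale errors. A wrong
working shape contributes nothing.

With $r_{it}=\#\{s:\widehat U_{is}\le\widehat U_{it}\}$, the \emph{ranked
archive} is the empirical copula
\[
 \Ch(u)=T^{-1}\sum_{t=1}^T\mathbf 1\{r_{1t}\le Tu_1,\ldots,r_{nt}\le Tu_n\}.
\]
It is equivalent to the unordered collection of rank vectors. Let $\Co$ be
the same object computed from $Z_1,\ldots,Z_T$. Its law depends only on
$\Cop$ and $T$.

\subsection{The innovation law}

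\begin{ass}[Smooth innovation density]\label{ass:density}
The density $f=f_T$ is positive and twice continuously differentiable, and it
converges in $L^1$ to a positive density. There are $\lambda_0>0$ and
functions $\kappa=\kappa_T$ with $\sup_TEe^{\lambda_0\kappa(Z_1)}<\infty$
such that
\[
 (1+|z_i|)\,|\partial_i\log f(\tilde z)|\le\kappa(z),\qquad
 (1+|z_i|)(1+|z_j|)\,|\partial_{ij}\log f(\tilde z)|\le\kappa(z)^2
\]
for all $i,j$, whenever $|\tilde z_l-z_l|\le(1+|z_l|)/2$ for every $l$.
\end{ass}

No parametric copula is assumed. The copula density may be unbounded, and
tail dependence is allowed.

\begin{prop}[Gaussian and Clayton vines]\label{prop:families}
Assumption~\ref{ass:density} holds for normal or Student margins joined by a
nonsingular Gaussian copula, or by a simplified vine of Clayton pairs with
parameters in $[0,\infty)$, where zero denotes independence. It also holds
along sequences of copula parameters that converge within these sets.
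\end{prop}

\subsection{Accuracy and feedback}

Write $\psi_t=\mu_t+\nu_t$, where $\mu_t$ is $\F_0$-measurable and $\nu_t$ is
predictable. Any such split may be used. The first part can represent a fixed
bias or the error of a pretrained model with exogenous inputs. The second
represents feedback from archived outcomes.

\begin{ass}[Cumulative accuracy]\label{ass:accuracy}
With $e_t=\|\mu_t\|+\|\nu_t\|$,
\[
 \max_{t\le T}e_t\to_p0,\qquad
 \mathcal R_T=\sum_{t=1}^T\frac{e_t^2}{\sqrt{T-t+1}}\to_p0 .
\]
\end{ass}

Unless the errors concentrate at the last dates, the second requirement says
that $\sum_te_t^2=o_p(\sqrt T)$.

The feedback conditions use a small perturbation of the innovations. For an
integer $q\ge2$, partition $\R^n$ into the dyadic cubes of side $2^{-q}$ in
$[-q,q)^n$ and one remaining cell. Generate $Z_t^{(q)}$ independently across
dates as follows. With probability $1/q$, draw it afresh from $f$. Otherwise,
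draw it from $f$ conditioned on the cell containing $Z_t$. Then $Z^{(q)}$ has
the same law as $Z$ and is independent of $\F_0$. For an $\F_T$-measurable
$V_T$ in a fixed separable normed space, let $V_T^{(q)}$ be its value when
$Z^{(q)}$ replaces $Z$ and $\F_0$ is held fixed. We call $V_T$ \emph{noise
stable} if
\[
 \lim_{q\to\infty}\limsup_{T\to\infty}P(\|V_T-V_T^{(q)}\|>\eta)=0
 \quad\text{for every }\eta>0 .
\]
We call it \emph{regular} if it is also tight, in the sense that each
$\eta>0$ admits a finite set $K$ with
$\limsup_TP\{\operatorname{dist}(V_T,K)>\eta\}\le\eta$. Regularity is
preserved by $o_p(1)$ changes and by continuous functions of finitely many
regular vectors. For fixed $f$ and centered $g\in L^2(f)$, the sum
$T^{-1/2}\sum_tg(Z_t)$ is regular, because
$E\{g(Z_1)-g(Z_1^{(q)})\}^2\to0$ by martingale convergence.

Put $\Lambda_t=\sum_{s\le t}\nu_s$, $m_j=\lceil2^{-j}T\rceil$, and
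$t_j=T-m_j$.

\begin{ass}[Regular feedback]\label{ass:feedback}
\textup{(i)} For each fixed $j\ge1$, $T^{-1/2}\Lambda_{t_j}$ is regular.
\textup{(ii)} For every $\eta>0$,
\[
 \lim_{J\to\infty}\limsup_{T\to\infty}
 P\Bigl(\sum_{j\ge J}m_j^{-1/2}\|\Lambda_{t_{j+1}}-\Lambda_{t_j}\|>\eta\Bigr)=0 .
\]
\end{ass}

Both parts concern signed sums, so individual errors may be much larger than
$T^{-1/2}$. Part (ii) says that feedback over a short final window is small
relative to the sampling noise in that window. The assumption is vacuous when
there is no feedback.

\section{Inference from the Ranked Archive}\label{sec:theory}

We first state the equivalence and show where it ends. We then verify its
conditions for recursive forecasters and return to event probabilities.

\subsection{Total variation equivalence}

\begin{thm}[The ranked archive is asymptotically an iid sample]\label{thm:main}
Under Assumptions~\ref{ass:density}--\ref{ass:feedback},
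\begin{equation}\label{eq:tv}
 \TV(\Ch,\Co):=\sup_B|P(\Ch\in B)-P(\Co\in B)|\longrightarrow0 .
\end{equation}
Moreover, for every regular sequence $V_T$,
\begin{equation}\label{eq:joint}
 \sup_h|Eh(V_T,\Ch)-Eh(V_T,\Co)|\longrightarrow0 .
\end{equation}
The supremum is over all $h$ with $|h|\le1$ that are $1$-Lipschitz in the
first argument. Their dependence on the second argument is unrestricted.
\end{thm}

Total variation cannot increase under a common, possibly randomized, map.
Hence \eqref{eq:tv} transfers the size and power of every test based on the
empirical copula, and the coverage of every such confidence set. For example,
the structure, families, and parameters returned by the vine selection
algorithm of Di\ss mann et al.\ (2013) have their iid joint law up to $o(1)$.
The same is true after appending a bootstrap goodness-of-fit test and a tail
dependence estimate. The fitted family may be misspecified.

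The joint statement also compares the two versions of a statistic on the same
sample.

\begin{cor}[Unchanged influence functions]\label{cor:influence}
Under Assumptions~\ref{ass:density}--\ref{ass:feedback}, if
$\vartheta_T(\Co)$ is regular, then
$\vartheta_T(\Ch)-\vartheta_T(\Co)\to_p0$. In particular, for fixed $f$, an
estimator based on the empirical copula that is asymptotically linear under
iid sampling has the same expansion in $Z_1,\ldots,Z_T$ when computed from
the archive.
\end{cor}

This is \eqref{eq:joint} with $V_T=\vartheta_T(\Co)$ and
$h(v,\cdot)=\min\{1,\|v-\vartheta_T(\cdot)\|\}$.

\subsection{Limits of the equivalence}

\begin{thm}[Sharpness]\label{thm:sharp}
\textup{(i)} Fix any $f$ satisfying Assumption~\ref{ass:density} and any
positive $\epsilon_T\to0$. There are forecasters without feedback for which
$e_t=\epsilon_T$ at every date, so that
$\mathcal R_T\asymp\sqrt T\epsilon_T^2$, and
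\[
 \TV(\Ch,\Co)\ge\frac{c\mathcal R_T^2}{1+c\mathcal R_T^2}
\]
for some $c>0$ and all large $T$.

\textup{(ii)} Let $f$ be the bivariate standard normal density. For each part
of Assumption~\ref{ass:feedback}, there is a forecaster that satisfies the
other part and Assumption~\ref{ass:accuracy}, has $\sum_te_t^2=O(1)$, and has
$\liminf_T\TV(\Ch,\Co)\ge1/8$.
\end{thm}

Thus equivalence can fail when the cumulative squared error is of order
$\sqrt T$, and the distance can tend to one at any larger order. In part (i),
the archive is itself an iid sample from a different copula, so forecast
error is confounded with dependence. Part (ii) has a different cause. A very
accurate forecaster can use past outcomes to steer the rank of a single
observation.

\subsection{Recursive forecasters}\label{sec:recursive}

In this subsection and the next, the sample has $N=b_T+T$ dates. The first
$b_T$ are used for training and belong to $\F_0$. The remaining $T$ form the
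archive and are renumbered when Section~\ref{sec:model} is applied. Unless
stated otherwise, $b_T=\lceil T^\omega\rceil$ with $0<\omega<1$. We maintain
Assumption~\ref{ass:density} and
\begin{equation}\label{eq:moments}
 EZ_{it}=0,\qquad EZ_{it}^2=1,\qquad
 \sup_TE|Z_1|^{4+\epsilon}<\infty\quad\text{for some }\epsilon>0 .
\end{equation}

For fixed $p$, consider
\begin{equation}\label{eq:var}
 y_t=a+\sum_{j=1}^pA_jy_{t-j}+\operatorname{diag}(\sigma_1,\ldots,\sigma_n)Z_t,
 \qquad\sigma_i>0,
\end{equation}
with initial values independent of $Z_1,Z_2,\ldots$. Write
$x_t=(1,y_{t-1}',\ldots,y_{t-p}')'$ and $y_{it}=x_t'\beta_i+\sigma_iZ_{it}$.
Let $\widehat\beta_{i,t}$ and $\widehat v_{i,t}$ be the least squares
coefficient and mean squared residual from the first $t$ dates. The
forecaster issues the normal margin with mean $x_t'\widehat\beta_{i,t-1}$ and
variance $\widehat v_{i,t-1}$, using any convention if the fit is degenerate.
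With $H_i=\Phi$, the distortion is
\begin{equation}\label{eq:var-distortion}
 \psi_{it}(x)=x_t'(\widehat\beta_{i,t-1}-\beta_i)/\sigma_i
              +\bigl(\widehat v_{i,t-1}^{1/2}/\sigma_i-1\bigr)x ,
\end{equation}
whether or not the true margins are normal.

\begin{thm}[VARs with arbitrary nonexplosive roots]\label{thm:var}
Assumptions~\ref{ass:accuracy} and~\ref{ass:feedback} hold along every
sequence of models \eqref{eq:var} whose companion matrices have spectral
radius at most one. Consequently, \eqref{eq:tv} holds uniformly over all such
lag coefficients and all intercepts, scales, and initial values.
\end{thm}

No pretest or knowledge of the cointegrating rank is required. As an
application, take a Clayton vine with parameter $\theta$ and any rank test of
each value of $\theta$, with critical values from its exact iid law.
Inverting the tests on $\Ch$ gives a confidence set whose coverage is at
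least the nominal level minus $\TV(\Ch,\Co)$. By
Proposition~\ref{prop:families} and a subsequence argument, this loss
vanishes uniformly over nonexplosive VARs and bounded sets of $\theta$. The
independence boundary is included, and the margins may be normal or Student.

The next result uses the kind of expansion assumed for recursive estimators
in forecast evaluation (West, 1996). In a parametric mean and volatility
model, $\Psi_t$ is the derivative of the standardized location and scale, and
$\zeta_t$ is the influence of the marginal estimator.

\begin{prop}[Smooth recursive filters]\label{prop:smooth}
Let $f$ be fixed, let $(Z_t)_{t\in\mathbb Z}$ be iid, and let $\mathbb B$ be
finite dimensional. Suppose that
\[
 \psi_t=\Psi_t\,\frac1{t-1}\sum_{s=1}^{t-1}\zeta_s+\varrho_t,\qquad
 \max_{b_T<t\le N}\sqrt t\,\|\varrho_t\|/\xi_t\to_p0 .
\]
Here $\Psi_t=\Psi(Z_{t-1},Z_{t-2},\ldots)$ is a linear map with a finite
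fourth moment, $\zeta_t=\zeta(Z_t,Z_{t-1},\ldots)$ is a square-integrable
martingale difference vector, $\Psi$ and $\zeta$ are fixed, and the
$\xi_t\ge1$ have bounded fourth moments. Then
Assumptions~\ref{ass:accuracy} and~\ref{ass:feedback} hold.
\end{prop}

These forecasters have slowly growing cumulative squared error. Least squares
with many predictors shows that the full range below $\sqrt T$ is available
to a forecaster that learns.

\begin{prop}[Many predictors]\label{prop:many}
Let $y_{it}=x_t'\beta_i+Z_{it}$ with nonrandom $x_t\in\R^k$ and $b_T=T$, and
archive the errors $X_{it}=y_{it}-x_t'\widehat\beta_{i,t-1}$. Suppose that,
for constants $c,C>0$ and a vector $\bar x$ with $|\bar x|\le C$,
\[
 \sum_{t\le T}x_tx_t'\succeq cTI_k,\qquad
 \Bigl|\sum_{u<t\le v}(x_t-\bar x)\Bigr|^2\le Ck(v-u)
 \quad(T\le u<v\le2T).
\]
If $k=o(\sqrt T)$, then Assumptions~\ref{ass:accuracy}
and~\ref{ass:feedback} hold for arbitrary coefficients $\beta_i$.
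\end{prop}

\subsection{Event forecasts and the archive cost}

Now let \eqref{eq:var} be a fixed stationary VAR with normal margins and a
fixed copula that is $C^1$ on $(0,1)^n$. For a fixed threshold vector $y^*$,
the conditional probability of $\{y_{N+1}\le y^*\}$ is $\Cop(u)$, where
$u_i=\Phi\{(y_i^*-x_{N+1}'\beta_i)/\sigma_i\}$. Let $\widehat u$ substitute
the terminal estimates. Let $\mathcal K_T$ be any rule that maps an empirical
copula to a fitted copula, with or without model selection.

\begin{cor}[Event forecasts after selection]\label{cor:event}
Suppose that $\sqrt T\{\mathcal K_T(\Co)-\Cop\}$ is tight in the space of
continuous functions on $[0,1]^n$. Then the bounded Lipschitz distance
between the laws of
\[
 \sqrt T\{\mathcal K_T(\Ch)(\widehat u)-\Cop(u)\}
 \quad\text{and}\quad
 \sqrt T\{\mathcal K_T(\Co)(\widehat u)-\Cop(u)\}
\]
tends to zero.
\end{cor}

The terminal fit and the random state still affect the forecast error. The
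historical fits do not. In the bivariate Gaussian model with correlation
$\rho$, Ng and Tao (2026) find that dated transforms add
$\rho^2(1-\rho^2)^2/(1+\rho^2)$ to the limiting variance of their correlation
estimate. The normal-scores rank correlation has iid influence function
$Z_1Z_2-\rho(Z_1^2+Z_2^2)/2$ (Klaassen and Wellner, 1997), where subscripts
denote coordinates. This is also the influence function of the refitted
residual correlation. By Corollary~\ref{cor:influence}, the ranked archive
and the terminal refit give event forecasts that differ by $o_p(T^{-1/2})$.
In other families, a rank estimator keeps its own iid variance, which need
not equal that of a refit exploiting known marginal shapes.

\section{Conclusion}

Once dates are discarded, the errors of a sufficiently accurate forecaster
with regular feedback act like one monotone distortion of each margin.
Ranking removes that distortion. Dependence analysis can then proceed as it
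would with an iid sample, and the cumulative squared error that can be
tolerated has the sharp order $\sqrt T$.

The theorem is asymptotic, gives no rate, and keeps the number of margins
fixed. It does not cover statistics that use the time order, or residuals
from a terminal refit. The uniformity over roots concerns the dependence
stage. An event probability also requires correct terminal margins, and we
have treated that step only for a stable VAR.

\appendix
\bigskip
{\noindent\LARGE\bfseries Appendices\par}

\section{Total variation equivalence}\label{app:main}

We approximate noise stable variables by polynomials, bound one exchange in
the presence of a polynomial weight, and then sum the exchanges. Throughout,
$\|\cdot\|_2$ is the $L^2$ norm and constants do not depend on $T$.

\subsection{Polynomial approximation}

Let $\mathsf E_t$ integrate out $Z_t$ alone, and put
$\Delta_t=I-\mathsf E_t$. A square-integrable $W$ has the orthogonal
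Hoeffding decomposition $W=\sum_BW_B$, where
$W_B=\prod_{t\in B}\Delta_t\prod_{t\notin B}\mathsf E_tW$. Let $\mathcal G$
be the span of the constant function and finitely many smooth, compactly
supported functions on $\R^n$. A square-integrable $Q$ is a \emph{polynomial
of type $(\mathcal G,d)$} if, given $\F_0$, it is a linear combination of
products $\prod_tg_t(Z_t)$ with $g_t\in\mathcal G$, and $Q_B=0$ for $|B|>d$.
Fixing or integrating out some arguments preserves the type. Also,
\begin{equation}\label{eq:influence}
 \sum_t\|\Delta_tQ\|_2^2=\sum_B|B|\,\|Q_B\|_2^2\le d\|Q\|_2^2 .
\end{equation}

\begin{lemma}[Approximation of noise stable variables]\label{lem:approx}
Let $W_T$ be noise stable with $|W_T|\le1$, and let $0<\eta<1$. There are
polynomials $Q_T$ of one fixed type with $\|W_T-Q_T\|_2\le\eta$ for all large
$T$.
\end{lemma}

\begin{proof}
Choose $q$ with $\limsup_T\|W-W^{(q)}\|_2<\eta/2$. Let $\Pi$ be conditional
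expectation given $\F_0$ and the cells containing the $Z_t$. It commutes with
every $\mathsf E_t$, so $Q_0=\sum_{|B|\le q}\Pi W_B$ is an orthogonal
projection of $W$. The definition of $Z^{(q)}$ and the bound
$(1-1/q)^q\le1/2$ give
\[
 EWW^{(q)}=\sum_B(1-1/q)^{|B|}\|\Pi W_B\|_2^2
 \le\|Q_0\|_2^2+\tfrac12\|W-Q_0\|_2^2 .
\]
Hence $\|W-W^{(q)}\|_2^2=2\|W\|_2^2-2EWW^{(q)}\ge\|W-Q_0\|_2^2$.

It remains to smooth the cell indicators. For large $T$, all cell
probabilities are bounded away from zero. For each cell $R$, choose a smooth,
compactly supported $g_R$ close to $\mathbf 1_R$ in $L^2$ of the limiting
density. For a centered step function $h=\sum_Rh_R\mathbf 1_R$, put
$\iota h=\sum_Rh_R(g_R-Eg_R)$. Given $\eta'>0$, the $g_R$ can be chosen so
that $\|\iota h-h\|_2\le\eta'\|h\|_2$ for all such $h$ and all large $T$.
Apply $\iota$ in each argument of $\Pi W_B$ and sum over $|B|\le q$ to obtain
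a polynomial $Q$. Components with different $B$ remain orthogonal, so
$\|Q-Q_0\|_2\le(1+\eta')^q-1$. This is at most $\eta/2$ for small $\eta'$.
\end{proof}

\subsection{Exchanging distortions between dates}

For $\|\alpha\|<1$, let $\tau_\alpha=(\mathrm{id}+\alpha)^{-1}$. This map is
increasing in each coordinate, and $X_t=\tau_{\psi_t}Z_t$ when
$\|\psi_t\|<1$. In the next lemma, $Z_0,\ldots,Z_m$ are iid with density $f$.

\begin{lemma}[Reset and exchange]\label{lem:exchange}
Fix a type $(\mathcal G,d)$. There are $r_0,C>0$ such that the following hold
for all large $T$, all $m\ge1$, and all $\|\alpha\|,\|\delta\|\le r_0$. Let
$S$ be symmetric in its vector arguments with $|S|\le1$, and let $Q$ be a
polynomial of this type in the same innovations. Then
\begin{equation}\label{eq:reset}
 \bigl|EQ\{S(\tau_{\alpha+\delta}Z_1,\ldots,\tau_{\alpha+\delta}Z_m)
       -S(\tau_\alpha Z_1,\ldots,\tau_\alpha Z_m)\}\bigr|
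 \le C\min\{1,\sqrt m\|\delta\|\}\|Q\|_2,
\end{equation}
and
\begin{align}
 &\bigl|EQ\{S(\tau_{\alpha+\delta}Z_0,\tau_{\alpha-\delta/m}Z_1,\ldots,
        \tau_{\alpha-\delta/m}Z_m)
       -S(\tau_\alpha Z_0,\ldots,\tau_\alpha Z_m)\}\bigr|\notag\\
 &\qquad\le C\Bigl(\frac{\|\delta\|^2}{\sqrt m}+\frac{\|\delta\|}{m}\Bigr)\|Q\|_2
       +C\frac{\|\delta\|}{\sqrt m}\|\Delta_0Q\|_2 .\label{eq:exchange}
\end{align}
\end{lemma}

\begin{proof}
We move the distortions from $S$ to $Q$ and then use the symmetry of $S$.

\paragraph{Change of variables.}
Take $r_0=\min\{1/4,\lambda_0/(8n)\}$ and put $\phi=\delta\circ\tau_\alpha$.
Since $1+|(\tau_\alpha z)_i|\le2(1+|z_i|)$,
\[
 |\phi_i(z_i)|\le2\|\delta\|(1+|z_i|),\qquad|\phi_i'|\le2\|\delta\|,\qquad
 \tau_{\alpha+\delta}\circ(\mathrm{id}+\phi)=\tau_\alpha .
\]
For $g\in\mathcal G$ and bounded $h$, it follows that
$Eg(Z)h(\tau_{\alpha+\delta}Z)=E(M_\delta g)(Z)h(\tau_\alpha Z)$, where
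\[
 (M_\delta g)(z)=g\{z+\phi(z)\}\,\frac{f\{z+\phi(z)\}}{f(z)}
                 \prod_i\{1+\phi_i'(z_i)\}.
\]
Give $\mathcal G$ the $L^2(f)$ norm. Because $\mathcal G$ is finite
dimensional and $f$ converges to a positive density, this norm dominates any
fixed norm on $\mathcal G$, uniformly for large $T$. For $0\le\lambda\le1$
and $j=1,2$, Assumption~\ref{ass:density} therefore gives
\[
 |\partial_\lambda^j(M_{\lambda\delta}g)(z)|
 \le C\|\delta\|^j\{1+\kappa(z)\}^2e^{2nr_0\kappa(z)}\|g\|_2 .
\]
The function of $z$ on the right is bounded in $L^2(f)$. Taylor's formula
yields
\begin{equation}\label{eq:operator}
 M_\delta=I+D_\delta+\mathsf R_\delta,\qquad
 \|D_\delta\|\le C\|\delta\|,\qquad\|\mathsf R_\delta\|\le C\|\delta\|^2,
\end{equation}
as operators from $\mathcal G$ to $L^2(f)$, with $D_\delta$ linear in
$\delta$. Since $EM_{\lambda\delta}g=Eg$ for all $\lambda$, both $D_\delta$
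and $\mathsf R_\delta$ map into centered functions.

Let $s$ denote $S$ evaluated at the points $\tau_\alpha Z_j$, and let a
superscript $(j)$ indicate the argument on which an operator acts. For any
$\delta_j$ of norm at most $r_0$,
\begin{equation}\label{eq:expand}
 EQ\{S((\tau_{\alpha+\delta_j}Z_j)_j)-s\}
 =\sum_{A\ne\emptyset}\Bigl\langle s,\prod_{j\in A}(M_{\delta_j}-I)^{(j)}Q\Bigr\rangle .
\end{equation}

\paragraph{The gain from symmetry.}
Suppose that $s$ has $M$ arguments. Let $|A|=a$, and let the operators $L_j$
map $\mathcal G$ into centered functions. The Hoeffding components of
$\prod_{j\in A}L_j^{(j)}Q$ vanish unless $B\supseteq A$ and $|B|\le a+d$. By
symmetry, $\|s_B\|_2$ depends only on $|B|$. Among sets of size $l\le a+d$,
the fraction containing $A$ is $\binom la/\binom Ma\le(d+1)^a/\binom Ma$.
Since $\|s\|_2\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:symmetry}
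 \Bigl|\Bigl\langle s,\prod_{j\in A}L_j^{(j)}Q\Bigr\rangle\Bigr|
 \le(d+1)^{a/2}\binom Ma^{-1/2}\prod_{j\in A}\|L_j\|\,\|Q\|_2 .
\end{equation}
For \eqref{eq:reset}, take $M=m$ and $\delta_j=\delta$. The sets of size $a$
contribute at most $(C\sqrt m\|\delta\|)^a\|Q\|_2/\sqrt{a!}$ to
\eqref{eq:expand}. Summing proves the bound when $\sqrt m\|\delta\|\le1$.
Otherwise, use the trivial bound $2\|Q\|_2$.

\paragraph{First-order cancellation.}
For \eqref{eq:exchange}, take $M=m+1$, $\delta_0=\delta$, and
$\delta_j=-\delta/m$ for $j\ge1$. A fraction $a/(m+1)$ of the sets of size
$a$ contain $0$. Together, the sets of size $a$ contribute at most
\[
 \binom{m+1}a^{1/2}(C\|\delta\|)^a
 \Bigl(\frac a{m+1}m^{1-a}+m^{-a}\Bigr)\|Q\|_2
 \le\frac{a+1}{\sqrt{a!}}\Bigl(\frac{2C\|\delta\|}{\sqrt m}\Bigr)^a\|Q\|_2 .
\]
The sum over $a\ge2$ is at most $C\|\delta\|^2\|Q\|_2/m$. For $a=1$, the
remainders in \eqref{eq:operator} contribute at most
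$C\|\delta\|^2\|Q\|_2/\sqrt m$. With $D=D_\delta$, what is left is
$m^{-1}\sum_{j\ge1}\langle s,(D^{(0)}-D^{(j)})Q\rangle$. Put $\ell=D1$. Then
\[
 (D^{(0)}-D^{(j)})Q=\{\ell(Z_0)-\ell(Z_j)\}\mathsf E_0\mathsf E_jQ
 +(D^{(0)}-D^{(j)})(Q-\mathsf E_0\mathsf E_jQ).
\]
The first term changes sign when $Z_0$ and $Z_j$ are swapped, so it is
orthogonal to $s$. By \eqref{eq:symmetry}, the inner product of the second
term with $s$ is at most
$Cm^{-1/2}\|\delta\|(\|\Delta_0Q\|_2+\|\Delta_jQ\|_2)$ in absolute value.
Finally, \eqref{eq:influence} gives
$m^{-1}\sum_{j\ge1}\|\Delta_jQ\|_2\le\sqrt{d/m}\,\|Q\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $S=S_T$ be any function of the empirical copula with $|S|\le1$, viewed as
a function of a sample of $T$ points. It is symmetric, and it is unchanged
when the same $\tau_\alpha$ is applied to every point. Let $W=W_T$ be noise
stable with $|W|\le1$. We prove that
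\begin{equation}\label{eq:goal}
 EW\{S(X)-S(Z)\}\longrightarrow0 .
\end{equation}
Because the sequence $S_T$ is arbitrary, the convergence is uniform in $S$.

\paragraph{Localization.}
Choose constants $\rho_T\to0$ such that $\max_te_t\le\rho_T$ and
$\mathcal R_T\le\rho_T$ with probability tending to one. Replace all $\mu_t$
by zero if they alone violate either bound. Replace $\nu_t$ by zero from the
first date at which $\nu_1,\ldots,\nu_t$ alone violate either bound. Redefine
$X_t=\tau_{\psi_t}Z_t$. These changes respect the measurability requirements
and occur with vanishing probability, so they preserve
Assumption~\ref{ass:feedback}. We may thus assume that
$\max_te_t\le2\rho_T$ and $\mathcal R_T\le4\rho_T$ surely.

\paragraph{Moving through a block.}
For $t<T$ and an $\F_t$-measurable $\alpha$, define
\[
 S[t,\alpha]=S(X_1,\ldots,X_t,\tau_\alpha Z_{t+1},\ldots,\tau_\alpha Z_T),
 \qquad\bar\mu_t=\frac1{T-t}\sum_{s>t}\mu_s .
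\]
For a block of dates $(u,v]$ with $v<T$ and a fixed $g\in\mathbb B$, set
\begin{equation}\label{eq:path}
 \alpha_t=\bar\mu_t+\frac{\sqrt Tg-(\Lambda_t-\Lambda_u)}{T-t}
 \quad(u\le t\le v),\qquad
 \delta_t=\psi_t-\alpha_{t-1}\quad(u<t\le v).
\end{equation}
Then $(T-t)\alpha_t=(T-t+1)\alpha_{t-1}-\psi_t$, and hence
$\alpha_t=\alpha_{t-1}-\delta_t/(T-t)$. Given $\F_{t-1}$, the passage from
$S[t-1,\alpha_{t-1}]$ to $S[t,\alpha_t]$ is exactly the exchange
\eqref{eq:exchange} with $m=T-t$.

We use two families of blocks. The first is the single block $(0,t_J]$, with
$J$ and $g$ fixed. The second consists of the nonempty blocks
$(t_j,t_{j+1}]$, $j\ge J$, with $g=0$. In either family,
$T-v\ge\epsilon(T-u)$ for a fixed $\epsilon>0$. Within a block,
\[
 \|\delta_t\|\le e_t+\|\bar\mu_{t-1}\|
 +\frac{\sqrt T\|g\|+\sum_{u<s\le v}e_s}{\epsilon(T-u)} .
\]
All $\delta_t$, and likewise all $\alpha_t$, are thus uniformly $o(1)$.
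Jensen's inequality and $\sum_{m\ge l}m^{-3/2}\le3l^{-1/2}$ give
$\sum_t\|\bar\mu_{t-1}\|^2(T-t+1)^{-1/2}\le3\mathcal R_T$. Apply
Cauchy--Schwarz to the sum of the $e_s$, and use that $T-t$ varies by a
bounded factor within a block. Summing over all dates in the family, we
obtain the sure bound
\begin{equation}\label{eq:energy}
 \sum_t\frac{\|\delta_t\|^2}{\sqrt{T-t}}
 \le C_\epsilon\bigl(\rho_T+\|g\|^2T^{-1/2}\bigr)=:\varepsilon_T\longrightarrow0 .
\end{equation}

Let $Q$ be a polynomial of fixed type with $\|Q\|_2\le2$, and put
$Q^*=\max_tE(Q^2\mid\F_t)^{1/2}$. Doob's inequality gives
$P(Q^*>x)\le4/x^2$, so
\begin{equation}\label{eq:doob}
 E(Q^*\mathbf 1_\Omega)\le4P(\Omega)^{1/2}\quad\text{for every event }\Omega .
\end{equation}
By \eqref{eq:energy} and Cauchy--Schwarz,
$\sum_t\|\delta_t\|/(T-t)\le(3\varepsilon_T)^{1/2}$. Using also
\eqref{eq:influence},
\[
 E\sum_t\frac{\|\delta_t\|}{\sqrt{T-t}}
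   E\{(\Delta_tQ)^2\mid\F_{t-1}\}^{1/2}
 \le\varepsilon_T^{1/2}\Bigl(\sum_t\|\Delta_tQ\|_2^2\Bigr)^{1/2}
 \le2(d\varepsilon_T)^{1/2}.
\]
Adding the conditional bounds \eqref{eq:exchange} now yields
\begin{equation}\label{eq:block}
 \sum_{\text{blocks}}\bigl|EQ\{S[v,\alpha_v]-S[u,\alpha_u]\}\bigr|
 \le C(\varepsilon_T+\varepsilon_T^{1/2})\longrightarrow0 .
\end{equation}

\paragraph{The first $t_J$ dates.}
Fix $J\ge1$, and put $v=t_J$ and $V=T^{-1/2}\Lambda_v$. For every $g$, rank
invariance gives $S[0,\alpha_0]=S(Z)$. By \eqref{eq:block} and
Lemma~\ref{lem:approx}, every bounded noise stable $W'$ satisfies
\begin{equation}\label{eq:guess}
 EW'\bigl\{S[v,\bar\mu_v+\sqrt T(g-V)/m_J]-S(Z)\bigr\}\longrightarrow0 .
\end{equation}
We use $W'$ to select the samples on which $g$ is close to $V$. Given
$\eta'>0$, take $g_1,\ldots,g_L$ from the tightness of $V$. Put
$w_l(x)=(2-\|x-g_l\|/\eta')_+$ and $\chi_l=w_l/\max\{1,\sum_kw_k\}$. These
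functions are Lipschitz, and $\chi_l$ vanishes outside the ball of radius
$2\eta'$ about $g_l$. Moreover, $\sum_l\chi_l\le1$ and
$\liminf_TE\sum_l\chi_l(V)\ge1-\eta'$.

By Assumption~\ref{ass:feedback}(i), $W\chi_l(V)$ is noise stable. Apply
\eqref{eq:guess} with this weight and $g=g_l$. Choose a polynomial $Q$ with
$\|W-Q\|_2\le\eta$, independently of $\eta'$. On $\{\chi_l(V)>0\}$, the
distortion $\delta=\sqrt T(g_l-V)/m_J$ satisfies
$\sqrt{m_J}\|\delta\|\le2^{1+J/2}\eta'$. Since $V$ is $\F_v$-measurable, we
can remove $\delta$ by \eqref{eq:reset}, applied to $Q$ given $\F_v$. Summing
over $l$ gives
\[
 \limsup_T|EW\{S[v,\bar\mu_v]-S(Z)\}|\le2\eta+2\eta'+C2^{J/2}\eta',
\]
where $C$ depends on the type of $Q$ but not on $\eta'$. Letting $\eta'\to0$
and then $\eta\to0$ proves that
\begin{equation}\label{eq:first}
 EW\{S[t_J,\bar\mu_{t_J}]-S(Z)\}\longrightarrow0\quad\text{for every fixed }J .
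\end{equation}

\paragraph{The remaining dates.}
Again take $Q$ with $\|W-Q\|_2\le\eta$, and let $\eta'>0$. Put
$\beta_j=m_j^{-1/2}\|\Lambda_{t_{j+1}}-\Lambda_{t_j}\|$ and
$\Omega_J=\{\sum_{j\ge J}\beta_j>\eta'\}$. Set $\nu_t=0$ after the first
block at whose end the running sum of these $\beta_j$ exceeds $\eta'$. This
change is predictable and preserves the sure bounds. It alters nothing up to
date $t_J$ or outside $\Omega_J$. After it,
$\sum_{j\ge J}\min\{1,\beta_j\}\le\eta'+\mathbf 1_{\Omega_J}$.

The second family of blocks takes $S[t_j,\bar\mu_{t_j}]$ to
\[
 S\bigl[t_{j+1},\,\bar\mu_{t_{j+1}}-(\Lambda_{t_{j+1}}-\Lambda_{t_j})/m_{j+1}\bigr].
\]
By \eqref{eq:block}, the total cost of these moves against $Q$ is $o(1)$.
Since $m_{j+1}\ge m_j/2$, \eqref{eq:reset} returns the last display to
$S[t_{j+1},\bar\mu_{t_{j+1}}]$ at conditional cost at most
$C\min\{1,\beta_j\}Q^*$. The blocks end at $S[T-1,\mu_T]$. One more reset,
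with $m=1$ and cost $O(\rho_T)$, gives $S[T-1,\psi_T]=S(X)$. Use
\eqref{eq:doob} and undo the change on $\Omega_J$ to obtain
\[
 \limsup_T|EW\{S(X)-S[t_J,\bar\mu_{t_J}]\}|
 \le2\eta+C\eta'+C\limsup_TP(\Omega_J)^{1/2}.
\]
Here $C$ does not depend on $J$ or $\eta'$. Combine this with
\eqref{eq:first}. Let $J\to\infty$, using Assumption~\ref{ass:feedback}(ii),
and then let $\eta'\to0$ and $\eta\to0$. This proves \eqref{eq:goal}.

\paragraph{Completion.}
Taking $W=1$ gives \eqref{eq:tv}. For \eqref{eq:joint}, construct $g_l$ and
$\chi_l$ as above for the regular sequence $V_T$. Every admissible $h$
satisfies
\[
 \Bigl|h(V_T,\cdot)-\sum_l\chi_l(V_T)h(g_l,\cdot)\Bigr|
 \le2\eta'+1-\sum_l\chi_l(V_T).
\]
Apply \eqref{eq:goal} with $W=\chi_l(V_T)$ and $S=h(g_l,\cdot)$, and let
$\eta'\to0$.\qed

\section{Sharpness}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Write $\epsilon=\epsilon_T$, and let $\F_0$ contain iid symmetric signs
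$\varsigma_t$. Consider the two archives
$X_t^\pm=Z_t-\epsilon\varsigma_t(1,\pm1,0,\ldots,0)'$. Both have
$e_t=\epsilon$ and
$\sqrt T\epsilon^2\le\mathcal R_T\le2\sqrt T\epsilon^2$. Both are iid, with
first two margins $G_i(x)=\{F_i(x+\epsilon)+F_i(x-\epsilon)\}/2$.

Let $U$ average $\mathbf 1\{X_{1s}<X_{1t},\,X_{2r}<X_{2t}\}$ over distinct
dates $r,s,t$. It is a function of the empirical copula. As a U-statistic of
order three with kernel in $[0,1]$, it has variance at most $1/T$ under any
iid law. Its means under the two archives differ by
\[
 \tfrac12E\prod_{i=1}^2\{G_i(Z_{i1}+\epsilon)-G_i(Z_{i1}-\epsilon)\}
 \ge2c_1\epsilon^2
\]
for some $c_1>0$, because $f$ is positive and continuous. For one of the two
archives, the mean of $U$ therefore differs from its mean under the law of
$\Co$ by some $\Delta\ge c_1\epsilon^2$. Center $U$ at the midpoint of these
two means, integrate against the difference of the laws, and apply
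Cauchy--Schwarz. This gives
$\Delta^2\le(2/T+\Delta^2/2)\cdot2\TV$. Hence
$\TV\ge T\Delta^2/(4+T\Delta^2)$, as claimed.

(ii) Let $m\to\infty$ with $m\le T/4$. Let $t^*$ minimize $Z_{2t}$ over
$t\le T-2m$, and put $z^*=Z_{1t^*}$. The forecasts are exact except that
$X_{1t}=Z_{1t}-\gamma/\sqrt m$ for $T-2m<t\le T-m$, where $\gamma$ is
$\F_{T-2m}$-measurable. Given this field, the rank $r_{1t^*}$ has variance at
most $m/2$. Its conditional mean is $m\Phi(z^*+\gamma/\sqrt m)$ plus a term
not involving $\gamma$. If $|z^*|\le1$, take the smallest $\gamma\ge0$ that
makes this mean a multiple of $32\sqrt m$. Otherwise, take $\gamma=0$. For
large $m$, $\gamma$ is bounded by a constant. Hence $\sum_te_t^2=O(1)$ and
$\mathcal R_T=O(m^{-1/2})$.

Consider the event that the point with the lowest second rank has its first
rank within $2\sqrt m$ of a multiple of $32\sqrt m$. For $\Co$, that first
rank is uniform, so the probability tends to $1/8$. In the archive, the point
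is $t^*$ with probability at least $1/2$. Independence of the coordinates and
Chebyshev's inequality bound the probability of the event below by
$\frac12P(|z^*|\le1)\frac78>\frac14$.

With $m=\lfloor T/4\rfloor$, there is no feedback on the last $m$ dates, so
Assumption~\ref{ass:feedback}(ii) holds. With $m=\lfloor\sqrt T\rfloor$,
$\Lambda_{t_j}=0$ for fixed $j$ and large $T$, so
Assumption~\ref{ass:feedback}(i) holds.
\end{proof}

\section{Verification for recursive forecasters}\label{app:verify}

Dates now follow Section~\ref{sec:recursive}, and $\mu_t=0$. The perturbation
$Z^{(q)}$ leaves the training dates unchanged. Unless $Z_t$ is redrawn afresh
or lies outside $[-q,q)^n$, it moves by at most $\sqrt n\,2^{-q}$. By
\eqref{eq:moments}, therefore,
\begin{equation}\label{eq:small-noise}
 \epsilon_q:=\sup_{T,t}\bigl(E|Z_t-Z_t^{(q)}|^4\bigr)^{1/4}\longrightarrow0 .
\end{equation}

\begin{lemma}[Forecasters with a parametric rate]\label{lem:criterion}
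Let $\mathbb B$ be finite dimensional and $b_T=\lceil T^\omega\rceil$.
Assumptions~\ref{ass:accuracy} and~\ref{ass:feedback} hold if
\begin{enumerate}
\item[\textup{(a)}] $\|\psi_t\|\le Y_T\{1+\log(N/t)\}^C\xi_t/\sqrt t$ for
$b_T<t\le N$, where $Y_T=O_p(1)$ and $\sup_{T,t}E\xi_t^4<\infty$; and
\item[\textup{(b)}] for each $\lambda>0$,
$\sum_{t>\lambda N}\|\psi_t-\psi_t^{(q)}\|^2\to0$ in probability as
$T\to\infty$ and then $q\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to a factor $O_p(\log^{4C}N)$, condition (a) bounds $\max_t\|\psi_t\|^4$
by $\sum_{t>b_T}\xi_t^4/t^2=O_p(1/b_T)$. Up to the same factor, it bounds
$\mathcal R_T$ by
$\sum_t\xi_t^2t^{-1}(N-t+1)^{-1/2}=O_p(N^{-1/2}\log N)$. This proves
Assumption~\ref{ass:accuracy}. For $J\ge1$, the sum in
Assumption~\ref{ass:feedback}(ii) is at most $Y_T$ times a variable with mean
at most $C\sum_{j\ge J,\,m_j>1}(m_j/T)^{1/2}\le C2^{-J/2}$. Similarly,
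$T^{-1/2}\sum_{b_T<t\le\lambda N}\|\psi_t\|$ is at most $Y_T$ times a
variable with mean at most $C\lambda^{1/4}$. Taking $\lambda=1$ gives
tightness in Assumption~\ref{ass:feedback}(i). For noise stability, take
$\lambda$ small and apply (b) and Cauchy--Schwarz to the later dates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

Condition on the initial values. No constant below depends on them or on the
VAR parameters. With $k=1+np$, the regressors satisfy
$x_{t+1}=\mathcal Ax_t+LZ_t$, where all eigenvalues of the $k\times k$ matrix
$\mathcal A$ lie in the closed unit disc. Put $\tilde x_t=x_t-Ex_t$ and
\[
 G_t=\sum_{s\le t}x_sx_s',\qquad
 \widetilde G_t=\sum_{s\le t}\tilde x_s\tilde x_s',\qquad
 \Gamma_t=EG_t,\qquad\widetilde\Gamma_t=E\widetilde G_t .
\]
The eigenvalues of $\Sigma=\Var(Z_1)$ are bounded away from zero, since $f$
converges to a density. The lag vector has a nonsingular covariance for
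$t>p$, so $\Gamma_t\succ0$ for these dates. Expanding the fourth power shows
that every affine function $Y$ of the innovations satisfies
\begin{equation}\label{eq:kurtosis}
 EY^4\le C(EY^2)^2 .
\end{equation}

\paragraph{Growth of second moments.}
For $w\in\R^k$, let $u_j$ denote either $w'\mathcal A^jx_1$ or
$w'\mathcal A^jL\Sigma^{1/2}$. The Cayley--Hamilton theorem for
$\mathcal A^h$ gives $|u_j|\le\sum_{l=1}^k\binom kl|u_{j-lh}|$ for
$1\le h\le j/k$. Squaring and averaging over $h$ yields
$|u_j|^2\le Cj^{-1}\sum_{i<j}|u_i|^2$ for $j\ge k$. Iteration gives
$\sum_{i<j}|u_i|^2\le(j/l)^C\sum_{i<l}|u_i|^2$ for $j\ge l\ge k$.

For the first choice of $u$, $w'Ex_t=u_{t-1}$. For the second,
$\Var(w'x_t)=\sum_{i<t-1}|u_i|^2$. This variance increases in $t$ and changes
by a bounded factor between $t/2$ and $t$ when $t\ge4k$. Thus
$w'\widetilde\Gamma_tw$ is comparable to $t\Var(w'x_t)$. For $t\ge l\ge4k$,
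we conclude that
\begin{equation}\label{eq:growth}
 Ex_tx_t'\preceq C\Gamma_t/t,\qquad
 \Gamma_t\preceq C(t/l)^C\Gamma_l,\qquad
 \widetilde\Gamma_t\preceq C(t/l)^C\widetilde\Gamma_l .
\end{equation}
By \eqref{eq:kurtosis}, $\xi_t=1+\sqrt t\,|\Gamma_t^{-1/2}x_t|$ has bounded
fourth moments.

\paragraph{A lower bound for the Gram matrix.}
We adapt the block small-ball argument of Simchowitz et al.\ (2018) to show
that, for all large integers $M$ and all $t\ge4kM$,
\begin{equation}\label{eq:gram}
 P(G_t\succeq M^{-C}\Gamma_t)\ge1-C/M .
\end{equation}
Markov's inequality for the normalized traces gives $G_t\preceq M\Gamma_t$
and $\widetilde G_t\preceq M\widetilde\Gamma_t$ outside an event of
probability $2k/M$. Work off that event, and normalize $w'\Gamma_tw=1$. If
$w'\widetilde\Gamma_tw\le1/(16M)$, the deterministic part dominates, and the
triangle inequality gives $(w'G_tw)^{1/2}\ge(15/16)^{1/2}-1/4\ge1/2$.

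For any other fixed $w$, take $M$ consecutive blocks of length
$l=\lfloor t/M\rfloor$. Let $Y$ be the sum of $(w'x_s)^2$ over one block.
Given the innovations preceding that block, its mean is at least
$w'\widetilde\Gamma_lw\ge M^{-C_1}$ by \eqref{eq:growth}. Its conditional
second moment is at most $C$ times its squared conditional mean, by
\eqref{eq:kurtosis} and Minkowski's inequality. The Paley--Zygmund inequality
gives $Y\ge M^{-C_1}/2$ with conditional probability at least $c>0$. Hence
$P(w'G_tw<M^{-C_1}/2)\le(1-c)^M$.

Take a net of these $w$ with mesh $M^{-C_1-1}$ in the norm defined by
$\Gamma_t$. It has at most $(3M^{C_1+1})^k$ points. When
$G_t\preceq M\Gamma_t$, the function $(w'G_tw)^{1/2}$ is $\sqrt M$-Lipschitz
in that norm. A union bound over the net proves \eqref{eq:gram}.

\paragraph{Condition (a).}
Put $K_{it}=\sum_{s\le t}x_sZ_{is}$. The normal equations give
\begin{equation}\label{eq:ols}
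 \frac{\widehat\beta_{i,t}-\beta_i}{\sigma_i}=G_t^{-1}K_{it},\qquad
 \frac{\widehat v_{i,t}}{\sigma_i^2}-1
 =\frac1t\sum_{s\le t}(Z_{is}^2-1)-\frac1tK_{it}'G_t^{-1}K_{it}.
\end{equation}
By Doob's inequality, outside an event of probability $C/M$,
\[
 \max_{t\le2l}|\Gamma_{2l}^{-1/2}K_{it}|^2\le M,\qquad
 \max_{t\le2l}\Bigl|\sum_{s\le t}(Z_{is}^2-1)\Bigr|^2\le Ml .
\]
By \eqref{eq:growth} and \eqref{eq:gram}, also
$G_{t-1}\succeq G_l\succeq M^{-C}\Gamma_{2l}$ for $l<t\le2l$, outside an
event of the same order. Substitution in \eqref{eq:var-distortion} gives
$\|\psi_t\|\le M^C\xi_t/\sqrt t$ throughout this range. Cover $(b_T,N]$ by
the ranges with $l=\lceil2^{-j}N\rceil$, $j\ge1$, and use $Mj^2$ in place of
$M$ on range $j$. This is permitted for large $T$, because $j=O(\log N)$ and
$l\ge b_T/2$. The failure probabilities sum to at most $C/M$, proving (a).

\paragraph{Condition (b).}
The forecasts are unchanged if $x_t$ is replaced by $\Gamma_N^{-1/2}x_t$, so
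make this normalization. The difference $x_t-x_t^{(q)}$ applies the same
linear filter as $\tilde x_t$ to independent centered vectors with covariance
at most $C\epsilon_q^2\Sigma$. Thus
\[
 \sum_{t\le N}E|x_t|^2=k,\qquad
 \sum_{t\le N}E|x_t-x_t^{(q)}|^2\le C\epsilon_q^2 .
\]
Use Cauchy--Schwarz for $G_t$, and Doob's inequality in the filtration of the
pairs $(Z_t,Z_t^{(q)})$ for the other two terms, to obtain
\[
 E\max_{t\le N}\Bigl\{\|G_t-G_t^{(q)}\|+|K_{it}-K_{it}^{(q)}|
 +N^{-1/2}\Bigl|\sum_{s\le t}\{Z_{is}^2-(Z_{is}^{(q)})^2\}\Bigr|\Bigr\}
 \le C\epsilon_q .
\]
For fixed $\lambda$, \eqref{eq:growth}, \eqref{eq:gram}, and Doob's
inequality make $G_{t-1}^{-1}$ and $K_{i,t-1}$ bounded in probability,
uniformly over $t>\lambda N$. Their perturbed versions have the same law for
every $q$. Equations \eqref{eq:var-distortion} and \eqref{eq:ols} now give
$\sum_{t>\lambda N}\|\psi_t-\psi_t^{(q)}\|^2=O_p(\epsilon_q^2)+o_p(1)$, with
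bounds uniform in $q$. This proves (b), and Lemma~\ref{lem:criterion}
applies. Uniformity of \eqref{eq:tv} follows because the sequence of models
was arbitrary.\qed

\subsection{Other forecasters}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Doob's inequality bounds the probability that
$\max_{t\le2^{1-j}N}|\sum_{s\le t}\zeta_s|$ exceeds $Mj(2^{-j}N)^{1/2}$ by
$C/(Mj)^2$. Summing over $j\ge1$ gives condition (a) of
Lemma~\ref{lem:criterion}, with $\xi_t+\|\Psi_t\|$ in place of $\xi_t$.

By martingale convergence, $\Psi$ and $\zeta$ are $L^2$ limits of bounded
functions of the cells of finitely many innovations. The partitions are
nested, so the perturbation leaves such a function unchanged with probability
tending to one as $q\to\infty$. Hence $E\|\Psi_t-\Psi_t^{(q)}\|^2$ and
$E|\zeta_t-\zeta_t^{(q)}|^2$ tend to zero uniformly in $t$ and $T$. The
differences $\zeta_t-\zeta_t^{(q)}$ are martingale differences in the joint
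filtration. Doob's inequality and
$\sum_{t>\lambda N}\|\varrho_t\|^2=o_p(1)$ give condition (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
In coordinate $i$, the distortion is the constant
$a_t=x_t'G_{t-1}^{-1}K_{i,t-1}$. The design conditions give $|x_t|^2\le Ck$
and $Ea_t^2\le Ck/T$. Thus $E\mathcal R_T\le Ck/\sqrt T$, and
\eqref{eq:kurtosis} gives $E\max_ta_t^4\le Ck^2/T$. This proves
Assumption~\ref{ass:accuracy}.

For $s\le t$, $Ea_sa_t=x_s'G_{t-1}^{-1}x_t$. Put
$\nabla_r=G_{r-1}^{-1}-G_r^{-1}\succeq0$, so that
$\|\nabla_r\|\le|G_{r-1}^{-1}x_r|^2\le Ck/T^2$. For a window $(u,v]$ of
length $m$, put $P_r=\sum_{u<s\le r}x_s$. Since
$G_{t-1}^{-1}=G_v^{-1}+\sum_{r=t}^v\nabla_r$,
\[
 \Var\sum_{u<t\le v}a_t=P_v'G_v^{-1}P_v+\sum_{u<r\le v}P_r'\nabla_rP_r
 \le2m^2\bar x'G_u^{-1}\bar x+Ckm\Bigl(\frac1T+\frac{km}{T^2}\Bigr).
\]
The inequality separates $(r-u)\bar x$ from the rest of $P_r$. Because
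$k^2\le T$ eventually, the right side is at most $Cm(m+k)/T$. This gives
tightness. It also bounds the mean of the sum in
Assumption~\ref{ass:feedback}(ii) by $C2^{-J/2}+C(k/T)^{1/2}\log T$. Finally,
each coordinate of $T^{-1/2}\Lambda_{t_j}$ is linear in the innovations, with
a bounded sum of squared coefficients. It is noise stable by
\eqref{eq:small-noise}.
\end{proof}

\subsection{Event forecasts and copula families}

\begin{proof}[Proof of Corollary~\ref{cor:event}]
The state $x_{N+1}$ is a geometrically decaying filter of the innovations, so
it is regular by \eqref{eq:small-noise}. By \eqref{eq:ols} and the ergodic
theorem, the normalized terminal errors equal a fixed linear function of
$N^{-1/2}\sum_t(x_t'Z_{it},Z_{it}^2-1)_{i\le n}$ up to $o_p(1)$. They are
regular by martingale orthogonality and \eqref{eq:small-noise}. The delta
method on compact sets of states then shows that
$V_T=(\widehat u,\sqrt T\{\Cop(\widehat u)-\Cop(u)\})$ is regular.

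For an empirical copula $\mathsf D$, put
$g^{\mathsf D}=\sqrt T\{\mathcal K_T(\mathsf D)-\Cop\}$. The two normalized
forecast errors equal $g^{\mathsf D}(V_{T,1})+V_{T,2}$, with $\mathsf D=\Ch$
and $\mathsf D=\Co$. The function
$g_M^{\mathsf D}(x)=\inf_{x'}\{g^{\mathsf D}(x')+M|x-x'|\}$ is $M$-Lipschitz.
For $\mathsf D=\Co$, tightness makes
$\sup|g^{\mathsf D}-g_M^{\mathsf D}|$ vanish in probability as $T\to\infty$
and then $M\to\infty$. By \eqref{eq:tv}, the same holds for $\mathsf D=\Ch$.
For a $1$-Lipschitz $h_0$ with $|h_0|\le1$, apply \eqref{eq:joint} to
$h(v,\mathsf D)=h_0\{g_M^{\mathsf D}(v_1)+v_2\}/(M+1)$ and let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:families}]
For a Clayton pair with parameter $\theta$, use the coordinates
$w_j=-\log u_j\ge0$. Put
$\ell_\theta=\theta^{-1}\log(e^{\theta w_1}+e^{\theta w_2}-1)$, with
$\ell_0=w_1+w_2$. Its first derivatives lie in $[0,1]$, and its second
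derivatives are bounded by $\theta$ in absolute value. The log density and
the negative log conditional distribution function are
\[
 \log(1+\theta)+(1+\theta)(w_1+w_2)-(1+2\theta)\ell_\theta
 \quad\text{and}\quad(1+\theta)(\ell_\theta-w_2).
\]
Induction over the trees shows that the log density of the vine has bounded
first and second derivatives in $(w_1,\ldots,w_n)$, uniformly over bounded
parameters. With normal margins, $w=-\log\Phi(z)$ satisfies
$|w'|\le C(1+|z|)$ and $|w''|\le1$. We may then take $\kappa=C(1+|z|^2)$,
which has a uniformly bounded exponential moment by H\"older's inequality.
With Student margins, the $j$th derivatives of $\log F_i$ and $\log F_i'$ are
$O\{(1+|z|)^{-j}\}$ for $j=1,2$, so a constant $\kappa$ suffices.

The Gaussian log copula density is quadratic in the normal scores
$s_i=\Phi^{-1}\{F_i(z_i)\}$. With normal margins, $\kappa=C(1+|z|^2)$ again
suffices. With Student margins, Mills' ratio gives
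$|s_i'|\le C\{(1+|z_i|)(1+|s_i|)\}^{-1}$, and
$s_i''=s_i'F_i''/F_i'+s_i(s_i')^2=O\{(1+|z_i|)^{-2}\}$. We may then take
$\kappa=C(1+|s|)$. In every case, Scheff\'e's lemma gives $L^1$ convergence
along convergent parameter sequences.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Benjamini, I., Kalai, G., Schramm, O., 1999. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publications Math\'ematiques de l'IH\'ES} 90, 5--43.

Brown, R.~L., Durbin, J., Evans, J.~M., 1975. Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society B} 37, 149--192.

Chen, X., Fan, Y., 2006. Estimation and model selection of semiparametric copula-based multivariate dynamic models under copula misspecification. \emph{Journal of Econometrics} 135, 125--154.

Chen, X., Huang, Z., Yi, Y., 2021. Efficient estimation of multivariate semi-nonparametric GARCH filtered copula models. \emph{Journal of Econometrics} 222, 484--501.

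Chen, X., Xiao, Z., Wang, B., 2022. Copula-based time series with filtered nonstationarity. \emph{Journal of Econometrics} 228, 127--155.

Dawid, A.~P., 1984. Statistical theory: The prequential approach. \emph{Journal of the Royal Statistical Society A} 147, 278--292.

Diebold, F.~X., Gunther, T.~A., Tay, A.~S., 1998. Evaluating density forecasts with applications to financial risk management. \emph{International Economic Review} 39, 863--883.

Di\ss mann, J., Brechmann, E.~C., Czado, C., Kurowicka, D., 2013. Selecting and estimating regular vine copulae and application to financial returns. \emph{Computational Statistics and Data Analysis} 59, 52--69.

Durbin, J., 1961. Some methods of constructing exact tests. \emph{Biometrika} 48, 41--55.

Feldman, V., McMillan, A., Talwar, K., 2021. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. \emph{IEEE Symposium on Foundations of Computer Science}.

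Han, Y., Niles-Weed, J., 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

Klaassen, C.~A.~J., Wellner, J.~A., 1997. Efficient estimation in the bivariate normal copula model: Normal margins are least favourable. \emph{Bernoulli} 3, 55--77.

Nasri, B.~R., R\'emillard, B., 2019. Copula-based dynamic models for multivariate time series. \emph{Journal of Multivariate Analysis} 172, 107--121.

Neumeyer, N., Omelka, M., Hudecov\'a, \v S., 2019. A copula approach for dependence modeling in multivariate nonparametric time series. \emph{Journal of Multivariate Analysis} 171, 139--162.

Ng, H., Tao, Y., 2026. Vine Copula VAR: From recursive margins to joint forecast inference. arXiv:2610.07589.

Omelka, M., Hudecov\'a, \v S., Neumeyer, N., 2021. Maximum pseudo-likelihood estimation based on estimated residuals in copula semiparametric models. \emph{Scandinavian Journal of Statistics} 48, 1433--1473.

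Portier, F., Segers, J., 2018. On the weak convergence of the empirical conditional copula under a simplifying assumption. \emph{Journal of Multivariate Analysis} 166, 160--181.

R\'emillard, B., 2017. Goodness-of-fit tests for copulas of multivariate time series. \emph{Econometrics} 5, 13.

Simchowitz, M., Mania, H., Tu, S., Jordan, M.~I., Recht, B., 2018. Learning without mixing: Towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}.

West, K.~D., 1996. Asymptotic inference about predictive ability. \emph{Econometrica} 64, 1067--1084.

\endgroup
\end{document}
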